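# Limits of Stability and Robustness Analysis in Single-Leader-Multiple-Followers Security Hypergames

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove lower bounds for the single-leader-multiple-followers (SLMF) security hypergame of Cheng, Chen and Hong, with misinformation that shifts the followers' payoffs affinely. A misperception is stable if some Stackelberg equilibrium under it is a hyper Nash equilibrium (HNE). We show that the unstable misperceptions can form any finite union of closed dyadic intervals, even if only one follower misperceives two payoffs through one scalar. Deciding whether a stable misperception exists is $\Sigma_2^p$-complete. Deciding whether some optimal deception yields an HNE is $\Delta_2^p$-complete when the parameter dimension is part of the input. Moreover, unless P = NP, no polynomial-time robustness guarantee against deception always beats the known radius by a factor $1+\varepsilon$, even on games where deception never pays. We also give a counterexample to the known stable condition for misperception.

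## I. Introduction

Security games model a defender that divides a limited resource among targets threatened by attackers. In the Stackelberg version, the defender is a leader that commits first, and the attackers are followers that respond. Against one attacker who strikes one target, an optimal commitment in the basic model is also a Nash strategy [2]. This can fail against several attackers.

The followers may also be wrong about their own payoffs, through misperception or through the leader's deception. Cheng, Chen and Hong [1] describe the outcomes by the misperception strong Stackelberg equilibrium (MSSE) and the deception strong Stackelberg equilibrium (DSSE). They regard an outcome as cognitively stable when it is an HNE [3], because the leader's behavior then gives the followers no reason for doubt. They propose sufficient conditions for stability, and a radius within which deception brings the leader no gain. Their experiments scan a scalar parameter and display very simple stable sets.

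It is natural to hope for exact and tractable versions of these results. The purpose of this paper is to determine how much of that hope can be met.

**Related Works:** The linear stable condition of [1] was carried over to Bayesian hypergames in [4]. Agreement between Stackelberg and Nash equilibria in three-player games was studied in [5]. For scalar strategies and a finite deception set, [6] gives a necessary and sufficient local test for a given deception equilibrium to be an HNE. We know of no earlier complexity lower bound for cognitive stability or for the robustness radius in this model.

The closest hardness result is due to Li, Conitzer and Korzhyk [7], who proved that optimal commitment in Bayesian security games is strongly NP-hard. We borrow their use of literal targets, counting attackers and clause attackers. Other forms of deception and payoff design are treated in [8], [9].

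Completeness for $\Sigma_2^p$ is known for bilevel knapsack [10], Stackelberg pricing [11], and pessimistic linear problems with multiple followers [12]. Here, by contrast, the followers do not interact, each merely picks a best target, and ties favor the leader. Encoding many bits in the digits of one continuous variable is also known. Sugishita and Carvalho [13] use it to prove NP-completeness of bilevel linear programming with one upper-level variable. A security game does not allow arbitrary linear constraints, so we extract the digits with two opposing chains of followers and an exactly tight budget.

**Contributions:** Under additive misinformation (Assumption 1), we obtain the following.

- We realize any finite union of closed dyadic intervals as the unstable set of a scalar misperception. The stable set can have exponentially many components. This happens even in games where the stable condition of [1] holds for every parameter.
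- We prove that the existence of a stable MSSE is $\Sigma_2^p$-complete. Hardness holds for one scalar parameter, and also, with a robust gap, for the independent payoff intervals used in [1]. The existence of a stable DSSE is $\Delta_2^p$-complete for parameters of unrestricted dimension, even with two targets.
- Under all the assumptions of [1], we prove that it is NP-hard to tell whether their deception radius is correct within a factor $1+\varepsilon$ or no deception is profitable at all.

Section II recalls the model. Section III gives the counterexample, our design tools and the upper bounds. Sections IV and V state the results on stability and robustness, and Section VI concludes. The four theorems are proved in the appendices. Table I lists the main symbols.

**Table I. Important notations**

| Notation | Description |
|---|---|
| $n$, $K$ | Numbers of followers and targets |
| $R$, $R_i$ | Resources of the leader and of follower $i$ |
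| $x^k$, $Y^k$ | Coverage of, and total attack on, target $k$ |
| $b_k+c_kx^k$ | Leader's payoff per unit of attack on $k$ |
| $a_{ik}(\theta)-d_{ik}x^k$ | Perceived payoff of follower $i$ per unit of attack on $k$ |
| $\Theta$, $\theta_0$ | Parameter set and true parameter |
| $V(\theta)$ | Leader's MSSE utility |
| $\Delta\theta$, $r^*$ | Radius of [1] and exact robustness radius |

## II. Security Game and Hypergame

In this section, we restate the model of [1] in compact notation.

### A. SLMF Stackelberg Security Game

The leader chooses $x\ge0$ with $\sum_kx^k=R$. Follower $i$ chooses $y_i\ge0$ with $\sum_ky_i^k=R_i$. Put $Y^k=\sum_iy_i^k$. When the followers perceive the parameter $\theta$, the utilities are

$$U_l(x,\boldsymbol y)=\sum_kY^k(b_k+c_kx^k),\qquad U_i(x,y_i,\theta)=\sum_ky_i^k\big(a_{ik}(\theta)-d_{ik}x^k\big).$$

In the notation of [1], $b_k=RU_l^u(t_k)$, $c_k=U_l^c(t_k)-U_l^u(t_k)$, $a_{ik}(\theta)=RU_i^u(\theta,t_k)$ and $d_{ik}=U_i^u(\theta,t_k)-U_i^c(\theta,t_k)$.

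We call $d_{ik}x^k-a_{ik}(\theta)$ the *cost* of target $k$ to follower $i$. A target of least cost is a *best target*. The set $\mathbf{BR}(x,\theta)$ consists of the profiles in which every follower attacks only best targets.

### B. Misperception and Deception

**Definition 1.** An MSSE at $\theta$ maximizes $U_l(x,\boldsymbol y)$ over $x$ and $\boldsymbol y\in\mathbf{BR}(x,\theta)$. The maximum is $V(\theta)$. A DSSE consists of a maximizer of $V$ on $\Theta$ and an MSSE at that parameter.

**Assumption 1.** All data are rational, and $\Theta$ is a full-dimensional polytope containing $\theta_0$. Each $a_{ik}$ is affine in $\theta$. The slopes $c_k$ and $d_{ik}$ are positive constants.

Thus misinformation shifts the covered and uncovered payoffs of a target equally, as in [1, Section VI-B]. This implies Assumptions 1–4 of [1]. Their Assumption 5, which we use only in Section V, is the following.

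**Assumption 2.** Some target $e$ satisfies $a_{ie}(\theta_0)-d_{ie}R\ge a_{ik}(\theta_0)$ for all $i$ and all $k\ne e$.

A game has *unit slopes* if all $c_k$ and $d_{ik}$ equal 1. A family of games has *small data* if all resources and payoff coefficients are multiples of $1/2$, with magnitude polynomial in $n+K$.

### C. Hypergame

**Definition 2.** A profile $(x,\boldsymbol y)$ is an HNE at $\theta$ if $\boldsymbol y\in\mathbf{BR}(x,\theta)$ and $x$ maximizes $U_l(\cdot,\boldsymbol y)$. The parameter $\theta$ is *stable* if some MSSE at $\theta$ is an HNE at $\theta$.

We study two decision problems for games satisfying Assumption 1.

- **Stable Misperception:** is some $\theta\in\Theta$ stable?
- **Stable Deception:** is some DSSE an HNE at its own parameter?

Recall that $\Delta_2^p=\mathrm P^{\mathrm{NP}}$ and $\Sigma_2^p=\mathrm{NP}^{\mathrm{NP}}$.

## III. Equilibrium Analysis

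In this section, we examine the known stable condition, introduce the games used in our reductions, and prove the upper bounds.

Theorem 2 of [1] states that an MSSE $(x,\boldsymbol y)$ is an HNE if there are $\lambda>0$ and a profile $\boldsymbol y'$, vanishing wherever $\boldsymbol y$ does, such that

$$\sum_i (d_{ik}/c_k)\,(y')_i^k=\lambda Y^k\quad\text{for all }k.\tag{1}$$

With unit slopes, $\boldsymbol y'=\boldsymbol y$ and $\lambda=1$ always solve (1). The next example shows that the condition is not sufficient.

**Example 1.** Take two targets, unit slopes, $R=1$ and $(b_1,b_2)=(0,-10)$. Follower 1 has resource 2 and $(a_{11},a_{12})=(2,0)$, so it always attacks target 1. Follower 2 has resource 1 and $(a_{21},a_{22})=(0,0)$, so target 1 is best for it exactly when $x^1\le1/2$.

The leader receives $3x^1$ if both attack target 1, and a negative amount if follower 2 attacks target 2. Hence the unique MSSE has $x=(1/2,1/2)$, with both followers on target 1. But the leader's only best response to them is $(1,0)$. With type probabilities $2/3$ and $1/3$, the same example applies to [4, Theorem 1].

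Our reductions use *level games*, which are specified as follows.

- All $c_k$ equal 1, and $R\ge1$. The $R_i$ are positive integers with sum $W$.
- Each target has an integer *level*. The payoff $b_k$ is $L$ times that level, where $L=\lceil R\rceil W+1$.
- Each follower has a *menu* of targets with stated costs. Every other target has slope 1 and a payoff so low that it is never best for this follower.

At $(x,\theta)$, let $\nu_i$ be the highest level among the best targets of follower $i$. Let $\bar\nu_i$ be the highest level on its menu. Define

$$\operatorname{score}(x,\theta)=\sum_iR_i\nu_i,\qquad\operatorname{loss}(x,\theta)=\sum_iR_i(\bar\nu_i-\nu_i).$$

Their sum is constant.

A *rule* is a follower written as an inequality

$$\min\{\text{costs of the left targets}\}\le\min\{\text{costs of the right targets}\}.$$

The two sides make up its menu. The left targets share one level, and the right targets share a lower level. If the inequality holds, this follower contributes no loss. Otherwise it contributes its *penalty*, which is $R_i$ times the level difference.

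Inside rules, the name of a target also denotes its coverage. For instance, $u+3\le\ell$ is a follower with menu $\{u,\ell\}$, unit slopes, $a_{iu}=-3$ and $a_{i\ell}=0$.

**Lemma 1.** In a level game,

$$\max_{\boldsymbol y\in\mathbf{BR}(x,\theta)}U_l(x,\boldsymbol y)=L\cdot\operatorname{score}(x,\theta)+I,\qquad 0\le I\le RW<L,$$

where $I=\sum_kY^kx^k$ at a maximizing profile. Hence every MSSE minimizes the loss over $x$, and every DSSE minimizes it over $(x,\theta)$.

**Proof:** Since $L>R$, a maximizing profile sends each follower to best targets of the highest level. This gives the formula. Scores are integers, so a larger score outweighs any change in $I$. $\square$

An *anchor* at a target $h$ is a follower with menu $\{h\}$ and resource $A=4\lceil R\rceil W'+1$, where $W'$ is the total resource of the other followers. Let $x^\circ$ be the allocation that puts all of $R$ on $h$.

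**Lemma 2.** Fix $\theta$ in a level game with an anchor at $h$.

1) The HNE are exactly the profiles $(x^\circ,\boldsymbol y)$ with $\boldsymbol y\in\mathbf{BR}(x^\circ,\theta)$. In particular, $\theta$ is unstable if $x^\circ$ does not minimize the loss.

2) Suppose that $x^\circ$ minimizes the loss, and that $h$ is best only for the anchor whenever $x^h>R-1/4$. Then every MSSE has allocation $x^\circ$ and is an HNE.

**Proof:** 1) In any best response profile, $Y^h\ge A>W'\ge Y^k$ for $k\ne h$. So $x^\circ$ is the leader's unique best response. The last assertion follows from Lemma 1.

2) At $x^\circ$ we have $I\ge AR$. If $x^h\le R-1/4$, then $I\le A(R-1/4)+W'R<AR$. If $R-1/4<x^h<R$, then $I\le Ax^h+W'(R-x^h)<AR$. Apply Lemma 1. $\square$

The next lemma uses standard bounds on the encoding length of vertices and extreme rays [16, Chapter 10]. Here *short* means of polynomial encoding length.

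**Lemma 3.** Under Assumption 1, Stable Deception is in $\Delta_2^p$ and Stable Misperception is in $\Sigma_2^p$.

**Proof:** Let $\kappa$ assign one target to each follower. The pairs $(x,\theta)$ at which all assigned targets are best form a polytope $P_\kappa$. On it, the leader's utility $U_\kappa(x)$ is affine. Such pure assignments suffice to attain $V(\theta)$.

A *pattern* is a list of target sets $J,J_1,\dots,J_n$. It defines two polytopes.

- $Q_1$ contains the pairs $(x,\theta)$ such that $x$ is supported on $J$ and, for each $i$, all targets in $J_i$ are best for follower $i$.
- $Q_2$ contains the pairs $(\boldsymbol y,\mu)$ such that each $y_i$ is supported on $J_i$, and $c_kY^k\le\mu$ for all $k$, with equality on $J$.

Every point of $Q_1\times Q_2$ gives an HNE, and every HNE arises from some pattern. Its utility is $\sum_kb_kY^k+R\mu$, which is linear on $Q_2$.

For deception, $V^*=\max_\Theta V$ is the value of one of the linear programs over the $P_\kappa$. So it is a short rational, and binary search with an NP oracle finds it. One more NP query asks whether some pattern gives an HNE of utility $V^*$.

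For misperception, suppose that $\bar\theta$ is stable. Take the pattern of an HNE that is an MSSE at $\bar\theta$. Let $v$ be the largest utility on its $Q_2$, which is short. Then $\bar\theta$ lies in

$$Z=\operatorname{proj}_\theta Q_1\setminus\bigcup_\kappa\operatorname{proj}_\theta\{(x,\theta)\in P_\kappa:U_\kappa(x)>v\}.$$

At every $\theta\in Z$ there is an HNE of utility $v\ge V(\theta)$, so $\theta$ is stable.

By Motzkin's transposition theorem, each projection is described by weak and strict inequalities, one for each extreme ray of a cone of multipliers. There may be exponentially many, but each is short. Hence $Z$ is a union of bounded, relatively open faces of an arrangement of short hyperplanes. Choose one such face, and average a maximal affinely independent set of vertices of its closure. This gives a short $\theta\in Z$, and at this $\theta$ there is a short HNE of utility $v$.

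It therefore suffices to guess $\theta$ and this HNE, and to verify the coNP statement $V(\theta)\le v$. $\square$

## IV. Stability Analysis

In this section, we show how complicated the stable set can be, and we match the bounds of Lemma 3.

### A. Limits of Stable Conditions

Fix $m\le N$. For $\beta\in\{0,1\}^N$, define the dyadic interval

$$I_\beta=\Big[\sum_{j=1}^m\beta_j2^{-j},\ \sum_{j=1}^m\beta_j2^{-j}+2^{-m}\Big].$$

For a formula $\varphi$ in $N$ variables, let $E_\varphi$ be the union of the $I_\beta$ over its satisfying assignments. Our main construction is proved in Appendix A.

**Theorem 1.** Let $\varphi$ be a 3-CNF formula with $N\ge2$ variables and $q$ clauses, and let $1\le m\le N$. In polynomial time one can construct a game satisfying Assumption 1, with $\Theta=[0,1]$, $O(N+q)$ followers and $O(N)$ targets, that has the following properties.

1) The parameter enters only two payoffs $a_{ik}$ of one follower. They equal $\theta$ and $1-\theta$.

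2) At every $\theta$, every HNE puts the leader's whole resource on one fixed target $h$.

3) If $\theta\in E_\varphi$, every MSSE leaves $h$ uncovered. If $\theta\notin E_\varphi$, every MSSE is an HNE.

The game can be chosen either with unit slopes, or with small data and all slopes in $\{1,2\}$.

Thus the unstable set is exactly $E_\varphi$. Every subset of $\{0,1\}^m$ is the projection of the solution set of a 3-CNF formula, so every finite union of closed dyadic intervals in $[0,1]$ occurs. The instability is also as large as possible, since the MSSE and HNE allocations have disjoint supports on $E_\varphi$.

Theorem 1 uses exponentially fine distinctions in $\theta$. The second case of the next theorem, proved in Appendix B, shows that the hardness does not depend on such precision.

**Theorem 2.** Under Assumption 1, Stable Misperception is $\Sigma_2^p$-complete. It remains hard in each of the following cases.

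1) $\Theta=[0,1]$, and the game is of either kind in Theorem 1.

2) $\Theta=[0,1]^{nK}$ and $a_{ik}(\theta)=a_{ik}(0)+\theta_{ik}$, with unit slopes and small data. Here it may be promised that either no parameter is stable, or $\Theta$ contains a cube of side $1/(4K)$ consisting of stable parameters.

After all payoffs are rescaled, case 2 is the parametrization of [1, Section VI-B]. For one parameter, [1] computes an MSSE by a mixed-integer linear program. By Theorem 2, no polynomial-time procedure with access to a solver for such programs decides whether a stable parameter exists, unless the polynomial hierarchy collapses.

Next, we turn to deception. The proof of the following result is in Appendix C.

**Theorem 3.** Under Assumption 1, Stable Deception is $\Delta_2^p$-complete. Hardness holds with two targets, unit slopes, and a cube $\Theta$ whose dimension is part of the input. For $\Theta=[0,1]$ and unrestricted $K$, the problem is coNP-hard.

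Consequently, the sufficient condition in [1, Theorem 3] cannot be replaced by a necessary and sufficient condition on the game that is checkable in NP or in coNP, unless NP = coNP.

**Remark 1.** The two problems fall into different classes for a simple reason. A DSSE is compared with the single number $\max_\Theta V$, which an NP oracle can find. An MSSE is compared with $V(\theta)$, which changes with the candidate parameter. Neither theorem conflicts with tests for a given equilibrium, such as that of [6].

### B. Typical Cases

*1) With equal slopes.* Condition (1) holds identically in the unit-slope games of Theorem 1. Their unstable sets are nevertheless arbitrary finite unions of closed dyadic intervals. By Theorem 2, the full difficulty of the problem is already present among the games that satisfy (1).

*2) With many stable intervals.* Take $N=m$, let $\varphi$ be the single clause $\neg v_m$, and count the players and targets in Appendix A.

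**Corollary 1.** For each $m\ge2$ there is a game with small data, $9m+4$ followers and $6m+5$ targets whose stable set in $[0,1]$ has $2^{m-1}$ components. Every subinterval longer than $2^{-m}$ contains both stable and unstable parameters.

*3) With one misperceived payoff.* In Theorem 1, the stable equilibria concentrate the leader's resource on one target. For such equilibria, two misperceived payoffs are the fewest that allow exponentially many components.

**Lemma 4.** Under Assumption 1, suppose that a scalar $\theta$ enters only one payoff $a_{ik}$. Then the parameters at which some MSSE with a concentrated allocation is an HNE form a union of at most $3K$ intervals.

**Proof:** We may assume that the payoff is $a_{11}$ and that it increases with $\theta$. Write $V=\max\{V_1,V_2\}$. Here $V_1$ uses the pure assignments that send follower 1 to target 1, $V_2$ uses the others, and an empty maximum is $-\infty$. Then $V_1$ is nondecreasing and $V_2$ is nonincreasing. So each set $\{\theta:V(\theta)\le v\}$ is an interval.

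Fix one of the $K$ concentrated allocations $x$. The set $\mathbf{BR}(x,\theta)$ is constant below, at, and above a single threshold. On each of these three pieces, the best utility $v$ of an HNE with allocation $x$ is constant, if such an HNE exists. That HNE is an MSSE exactly when $V(\theta)\le v$. $\square$

## V. Robustness Analysis

In this section, we ask whether the robustness radius of DSSE in [1] can be enlarged. The exact radius is

$$r^*=\inf\{\|\theta-\theta_0\|:\theta\in\Theta,\ V(\theta)>V(\theta_0)\},$$

with $r^*=\infty$ if no deception is profitable.

Let $\hat g_i^1>\hat g_i^2$ be the two largest distinct per-unit payoffs of follower $i$ at the Stackelberg allocation for $\theta_0$. Let $\varsigma$ be the Lipschitz constant of the $U_i^c$ and $U_i^u$ in $\theta$, so that $\varsigma R$ is that of the $a_{ik}$. Under Assumption 2, the lower bound on $r^*$ given in [1, Theorem 5] is

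$$\Delta\theta=\min_i\frac{\hat g_i^1-\hat g_i^2}{2\varsigma R}.$$

This formula ignores whether a change in the followers' behavior would help the leader, so it looks conservative. The next theorem, proved in Appendix D, shows that the conservatism cannot be removed efficiently.

**Theorem 4.** Fix rationals $0<\varepsilon\le1$ and $\Gamma\ge2$. Consider games with unit slopes that satisfy Assumptions 1 and 2, with $\theta_0=0$, $\Delta\theta>0$ and $\Theta=[-\Gamma\Delta\theta,\Gamma\Delta\theta]$. It is NP-hard to distinguish

$$\Delta\theta\le r^*\le(1+\varepsilon)\Delta\theta\qquad\text{from}\qquad r^*=\infty.$$

Suppose that a polynomial-time method always returns a valid lower bound on $r^*$. Unless P = NP, it returns at most $(1+\varepsilon)\Delta\theta$ on infinitely many games in which no deception is profitable. In this worst-case sense, the radius of [1] is optimal, including its constant.

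## VI. Conclusions

In this paper, we have determined the complexity of cognitive stability in SLMF security hypergames with additive misinformation. The problem is $\Sigma_2^p$-complete for misperception and $\Delta_2^p$-complete for deception. One scalar error of one follower already produces arbitrary dyadic unstable sets. Unless P = NP, the known deception radius also admits no efficient improvement in the worst case. The exact complexity of Stable Deception with a scalar parameter remains open: it is coNP-hard and lies in $\Delta_2^p$.

## Appendix A. Proof of Theorem 1

We use the following conventions here and in Appendices B and D. The literal $\ell_{j\sigma}$ asserts $v_j=\sigma$, for $\sigma\in\{0,1\}$. We add the clauses $\ell_{j0}\vee\ell_{j1}$ to $\varphi$. Then a set of $N$ literals that contains no whole clause has exactly one literal of each variable. It is therefore the set of false literals of a satisfying assignment.

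**Step 1: Construction.** Take $\rho=1$ for unit slopes, or $\rho=2$ for small data. Put

$$s_j=(\rho/2)^j,\qquad C=\sum_{j=0}^ms_j,\qquad\Lambda=m+2,\qquad R=2N\Lambda+C.$$

Note that $C<\Lambda$. The targets are as follows, with $\sigma\in\{0,1\}$.

| Target | $u$ | $\ell_{j\sigma}$, $1\le j\le N$ | $h$ | $o$ | $r_{j\sigma}$, $1\le j\le N$ | $z_{j\sigma}$, $0\le j\le m$ |
|---|---|---|---|---|---|---|
| Level | $1$ | $0$ | $-1$ | $-2$ | $-j$ | $-j-1$ |

We call $r_{j\sigma}$ the relay of $\ell_{j\sigma}$. The followers are an anchor at $h$ and the following rules, where $H=4N+2$.

| Rule | Inequality | Resource | Penalty |
|---|---|---|---|
| T | $u+R-\frac12\le h$ | $N$ | $2N$ |
| B, for each literal $\ell$ | $u+\Lambda\le\ell$ | $2$ | $2$ |
| M | $u\le\min\{z_{01}-\theta,\ z_{00}-(1-\theta)\}$ | $1$ | $2$ |
| C, for each clause $F$ | $\min_{\ell\in F}\ell\le o$ | $H$ | $\ge H$ |
| D1, for $1\le j\le N$ and each $\sigma$ | $\ell_{j\sigma}\le r_{j\sigma}$ | $H$ | $\ge H$ |
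| D2, for $1\le j\le m$ and each $\sigma$ | $\rho z_{j-1,\sigma}-s_j\le z_{j\sigma}$ | $H$ | $H$ |
| D3, for $1\le j\le m$ and each $\sigma$ | $\min\{\rho z_{j-1,\sigma},\ r_{j\sigma}\}\le z_{j\sigma}$ | $H$ | $H$ |

Only M involves $\theta$, which gives property 1. Lemma 2 gives property 2. For $\rho=2$, all $s_j$ equal 1, so the data are small.

At $x^\circ$, exactly the B rules and M fail. Thus $\operatorname{loss}(x^\circ,\theta)=H$ for every $\theta$.

Apart from the anchor, only T has $h$ on its menu. If $h>R-1/4$, then $u<1/4$ and $u+R-1/2<h$, so $h$ is not best for T. By Lemmas 1 and 2, property 3 follows from two claims:

- an allocation with loss below $H$ exists exactly when $\theta\in E_\varphi$;
- every such allocation has $h=0$.

**Step 2: A smaller loss gives a satisfying assignment.** Let $\operatorname{loss}(x,\theta)<H$. Then all C and D rules hold. Moreover, M or some B rule holds. Either one requires at least one unit of resource outside $h$, so T fails.

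If a B rule holds, then by D1 its literal and that literal's relay each have coverage at least $\Lambda$. Since $R<2(N+1)\Lambda$, at most $N$ of the B rules hold. The loss from T and the B rules is therefore at least $4N$. Since the total is below $4N+2$, exactly $N$ of the B rules hold, and M holds.

These $N$ literals and their relays use at least $2N\Lambda$. All other targets together receive at most $C<\Lambda$. In particular $o<\Lambda$, so by the C rules these literals contain no whole clause. They are thus the false literals of a satisfying assignment $\beta$.

**Step 3: The assignment spells the digits of $\theta$.** For $0\le j\le m$, define

$$\zeta_{j1}=\rho^j\Big(\theta-\sum_{p=1}^j\beta_p2^{-p}\Big),\qquad\zeta_{j0}=\rho^j\Big(1-\theta-\sum_{p=1}^j(1-\beta_p)2^{-p}\Big).$$

Then $\zeta_{j0}+\zeta_{j1}=s_j$, and for $j\ge1$,

$$\zeta_{j\sigma}=\begin{cases}\rho\zeta_{j-1,\sigma}-s_j,&\sigma=\beta_j,\\ \rho\zeta_{j-1,\sigma},&\sigma\ne\beta_j.\end{cases}\tag{2}$$

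We show by induction that $z_{j\sigma}\ge\zeta_{j\sigma}$. Rule M gives this for $j=0$. If $\sigma=\beta_j$, the inductive step follows from D2. If $\sigma\ne\beta_j$, then $r_{j\sigma}\ge\Lambda>z_{j\sigma}$, so D3 gives $z_{j\sigma}\ge\rho z_{j-1,\sigma}\ge\zeta_{j\sigma}$. Summing yields

$$C\ge\sum_{j,\sigma}z_{j\sigma}\ge\sum_{j,\sigma}\zeta_{j\sigma}=C.$$

Hence $z_{j\sigma}=\zeta_{j\sigma}$ throughout, and no resource remains for $h$. In particular, $\zeta_{m0}$ and $\zeta_{m1}$ are nonnegative. This says exactly that $\theta\in I_\beta$.

**Step 4: Converse.** Let $\beta$ satisfy $\varphi$, and let $\theta\in I_\beta$. Then $\zeta_{m\sigma}\ge0$. Since $\rho^{-j}\zeta_{j\sigma}$ is nonincreasing in $j$, all $\zeta_{j\sigma}$ are nonnegative.

Put $\Lambda$ on each false literal and on its relay. Put $\zeta_{j\sigma}$ on $z_{j\sigma}$, and nothing elsewhere. This uses exactly $R$.

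Rules M, C and D1 hold directly, and D2 holds by (2). Rule D3 holds by (2) for false literals, and because $r_{j\sigma}=0$ for true literals. Only T and $N$ of the B rules fail. The loss is $4N<H$. $\square$

## Appendix B. Proof of Theorem 2

Membership is Lemma 3. We reduce from the following $\Sigma_2^p$-complete problem [14]: given a 3-CNF formula $\varphi$ in $N\ge2$ variables and $1\le m\le N$, is there an assignment of the first $m$ variables with no satisfying extension?

1) The midpoint of a dyadic interval of length $2^{-m}$ lies in no other such interval. So the answer is yes exactly when $E_\varphi\ne[0,1]$. Apply Theorem 1.

2) **Step 1: Construction.** Keep the targets $u,\ell_{j\sigma},h,o$, with levels $1,0,-1,-2$. Thus $K=2N+3$. Put

$$R=3N,\qquad w=2m+2,\qquad H=2Nw+2m.$$

Use an anchor at $h$ and the following rules.

| Rule | Nominal inequality | Resource | Penalty |
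|---|---|---|---|
| T | $u+R-\frac12\le h$ | $Nw/2-1$ | $Nw-2$ |
| B, for each literal $\ell$ | $u+3\le\ell$ | $w$ | $w$ |
| E$_j$, for $j\le m$ | $u+3\le\ell_{j1}$ | $2$ | $2$ |
| C, for each clause $F$ | $\min_{\ell\in F}\ell\le o$ | $H$ | $2H$ |

Each cost has its own coordinate $\theta_{ik}\in[0,1]$. Choose the constants so that a left cost with nominal value $f$ ranges over $[f-1,f]$, and a right cost ranges over $[f,f+1]$. A rule that holds nominally then holds for every $\theta$.

For each $j\le m$, add a follower S$_j$ with resource 2 and menu $\{\ell_{j1},h,o\}$. Its costs are

$$\ell_{j1}-\xi_j,\qquad h+\tau_j,\qquad o+\xi_j'.$$

Here $\xi_j,\xi_j'\in[0,1]$ and $\tau_j\in[-\frac12,\frac12]$ are determined by its three coordinates of $\theta$. Its loss is 0, 2 or 4, according as its highest best target is $\ell_{j1}$, $h$ or $o$.

At $x^\circ$, for every $\theta$, exactly the B and E rules fail, and each S$_j$ has loss 0. So $\operatorname{loss}(x^\circ,\theta)=H$. If $h>R-1/4$, then T strictly prefers $u$ to $h$, and each S$_j$ strictly prefers $\ell_{j1}$ to $h$. By Lemma 2, $\theta$ is stable exactly when no allocation has loss below $H$.

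**Step 2: Every assignment of the first $m$ variables extends.** Fix any $\theta$. Choose a satisfying assignment $\alpha$ such that, for $j\le m$, $\alpha_j=1$ exactly when $\tau_j\ge0$. Put 3 on each false literal of $\alpha$. Then all C rules and $N$ of the B rules hold.

If $\alpha_j=1$, then $\ell_{j1}$ is best for S$_j$. If $\alpha_j=0$, then E$_j$ holds and $h$ is best for S$_j$. In both cases E$_j$ and S$_j$ together lose at most 2. The total loss is at most $(Nw-2)+Nw+2m=H-2$. So $\theta$ is unstable.

**Step 3: Some $\beta\in\{0,1\}^m$ does not extend.** Take a corner of $\Theta$ at which all rules are nominal, $\xi_j=\xi_j'=0$ and $\tau_j=\beta_j-\frac12$. Let $\theta\in\Theta$ be within $\eta=1/(8N)$ of this corner in every coordinate. These parameters form a cube of side $\eta\ge1/(4K)$. Also $2\eta\le1/8$.

Suppose that $\operatorname{loss}(x,\theta)<H$. Then all C rules hold, and some B or E rule holds. So some literal has coverage at least $3-2\eta$. Rule T requires $h\ge R-\frac12-2\eta$, and therefore fails.

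At least $N$ of the B rules hold, since otherwise the loss is at least $(Nw-2)+(N+1)w=H$. Choose $N$ of them. Their literals each have coverage at least $3-2\eta$, so all other targets together receive at most $2N\eta=1/4$. Hence the other B rules fail. Each clause contains a literal with coverage at most $o+2\eta\le3/8$. So the chosen literals are the false literals of a satisfying assignment $\alpha$.

Now fix $j\le m$.

- If $\alpha_j=1$, then E$_j$ fails and loses 2. If also $\beta_j=0$, the cost of $h$ to S$_j$ is at most $-\frac14+\eta$, while that of $\ell_{j1}$ is at least $-\eta$. Then S$_j$ loses at least 2 as well.
- If $\alpha_j=0$, then S$_j$ strictly prefers $h$ to $\ell_{j1}$ and loses at least 2. If also $\beta_j=1$, the cost of $o$ is at most $\frac14+\eta$, while that of $h$ is at least $\frac12-\eta$. Then S$_j$ loses 4.

Each $j$ thus contributes at least 2, and at least 4 if $\alpha_j\ne\beta_j$. Such a $j$ exists, because $\beta$ does not extend. The loss is therefore at least $(Nw-2)+Nw+2m+2=H$, a contradiction. So the whole cube is stable. $\square$

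## Appendix C. Proof of Theorem 3

Membership is Lemma 3. By [15], it is $\Delta_2^p$-complete to decide whether a Boolean formula has a lexicographically largest satisfying assignment that ends in 1.

We may assume that the formula is satisfiable, by also accepting the all-zero assignment. We may further assume that it is in 3-CNF. To this end, append uniquely determined gate variables, followed by a copy of the last original variable. Let $\varphi$ be the resulting formula, with $N$ variables, $q$ clauses and largest satisfying assignment $\beta^*$.

Take $\Theta=[0,1]^N$, $R=1$, and targets $h,o$ of levels $1,0$. Write the allocation as $(h,o)=(1-s,s)$. For an affine function $f$, the rule

$$h-1-10f(\theta)\le o$$

holds exactly when $f(\theta)\ge-s/5$. Put $G=2^{N+1}$. Use an anchor at $h$ and the rules given by the following functions.

- For each $j$, take $f=\theta_j-1$ with resource $G+2^{N-j+1}$, and $f=-\theta_j$ with resource $G$.
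- For each clause, take the sum of its literal values minus 1, with resource $G$. Here $v_j$ has value $\theta_j$ and $\neg v_j$ has value $1-\theta_j$.
- Finally, take $f=(\theta_N-1)/5$ with resource 1. This rule holds exactly when $\theta_N\ge1-s$.

By Lemma 1, a DSSE maximizes the total resource of the rules that hold. The choice $\theta=\beta^*$, $s=1$ attains

$$(N+q)G+\sum_j\beta_j^*2^{N-j+1}+1.\tag{3}$$

Consider any $(\theta,s)$ that attains at least (3). The two rules for variable $j$ require $\theta_j\ge4/5$ and $\theta_j\le1/5$, so at most one holds. Since $\sum_j2^{N-j+1}+1<G$, one rule for each variable and all clause rules must hold.

Round $\theta$ to $\alpha\in\{0,1\}^N$. A clause falsified by $\alpha$ would have literal sum at most $3/5$, whereas its rule requires at least $4/5$. So $\alpha$ satisfies $\varphi$. Comparison with (3) now forces $\alpha=\beta^*$, and forces the final rule to hold. Thus (3) is the maximum.

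If $\beta_N^*=0$, every DSSE has $\theta_N\le1/5$, and hence $s\ge4/5$. It is not an HNE, by Lemma 2.

If $\beta_N^*=1$, then $\theta=\beta^*$, $s=0$ also attains (3). All maximizers have the same totals $Y^h>Y^o$, and the leader's utility is $LY^h+(1-s)Y^h+sY^o$. So every DSSE has $s=0$ and is an HNE.

For the scalar statement, use the game of Appendix A. At $x^\circ$ the loss is $H$ and $I=AR$, so the leader's best utility there does not depend on $\theta$. If $\varphi$ is unsatisfiable, every MSSE, and hence every DSSE, is an HNE. Otherwise some $(x,\theta)$ has a smaller loss, so no DSSE has allocation $x^\circ$ and none is an HNE. $\square$

## Appendix D. Proof of Theorem 4

**Step 1: Construction.** Let $\varphi$ be a 3-CNF formula in $N\ge2$ variables. Put $R=N$ and $D=\lceil(2R+1)/\varepsilon\rceil$. Take targets $u,\ell_{j\sigma},e,o$ of levels $1,0,0,-1$. There is no anchor. Begin with the following followers:

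- a rule B, $u+1\le\ell$, with resource 1, for each literal $\ell$;
- a rule C, $\min_{\ell\in F}\ell\le o$, with resource $2N$, for each clause $F$;
- a follower T with resource $N-1$, menu $\{o\}$ and cost $o$.

This defines constants $\bar a_{ik}$ for $k\ne e$, with $\max_{k\ne e}\bar a_{ik}=0$ for each $i$. Now add $e$ to every menu, with slope 1, and set

$$a_{ik}(\theta)=\bar a_{ik}+\theta\quad(k\ne e),\qquad a_{ie}(\theta)=2D+R+\delta_i-\theta.$$

Here $\delta_i=2R+1$ for the B followers, and $\delta_i=0$ for the others.

**Step 2: The radius of [1].** For $|\theta|<D$, target $e$ is the only best target of every follower at every allocation. Thus Assumption 2 holds at $\theta_0=0$. The Stackelberg allocation puts $R$ on $e$, $V(0)=RW$, and $r^*\ge D$. Moreover, $\hat g_i^1=2D+\delta_i$, $\hat g_i^2=0$ and $\varsigma R=1$. Hence $\Delta\theta=D$.

By Lemma 1, $V(\theta)>V(0)$ exactly when some allocation has score at least 1.

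To compare targets, subtract $\theta$ from all follower payoffs and put $t=2D+R-2\theta$. Target $e$ then pays $t+\delta_i-x^e$. The best other target pays an amount in $[-R,0]$.

**Step 3: A profitable deception gives a satisfying assignment.** Suppose that $\operatorname{score}(x,\theta)\ge1$. Then $u$ is best for some B follower. This requires $t+(2R+1)-x^e\le0$, and so $t\le-R-1$. Hence $e$ is best neither for T nor for any C follower.

Follower T therefore contributes $-(N-1)$ to the score. The B followers contribute at most $2N$ in total, and a failed C rule contributes $-2N$. So all C rules hold, and $u$ is best for at least $N$ of the B followers.

The literals of these B followers each have coverage at least 1. There are thus exactly $N$ of them, they use the whole resource, and $o=0$. By the C rules they contain no whole clause, so $\varphi$ is satisfiable. Consequently $r^*=\infty$ when $\varphi$ is unsatisfiable.

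**Step 4: Converse.** Suppose that $\varphi$ is satisfiable. Take $\theta=D+2R+1\le(1+\varepsilon)D$, which lies in $\Theta$. Then $t+\delta_i\le-R-1$ for every $i$, so $e$ is never best. Put one unit on each false literal of a satisfying assignment. The score is $N-(N-1)=1$. Hence $r^*\le(1+\varepsilon)\Delta\theta$. $\square$
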